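\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem*{fact}{Fact}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\ELb}{\mathcal{EL}_\bot}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dlin}{\mathcal{D}_{\mathbb{Q},\mathit{lin}}}
\newcommand{\Ddiff}{\mathcal{D}_{\mathbb{Q},\mathit{diff}}}
\newcommand{\Dla}{\mathcal{D}_{\mathbb{Q},\mathit{arith}}}
\newcommand{\On}{\mathcal{O}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rc}{\mathfrak{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\NP}{\textup{\textsc{NP}}}
\newcommand{\PT}{\textup{\textsc{P}}}
\newcommand{\Exp}{\textup{\textsc{ExpTime}}}
\newcommand{\NExp}{\textup{\textsc{NExpTime}}}

\title{Finding Good Proofs with Concrete Domains:\\
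Exact Complexity and Lower Bounds Beyond a Fixed Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A consequence of an ontology with numerical constraints can be explained by a proof that mixes logical and numerical steps. Alrabbaa, Baader, Borgwardt, Koopmann, and Kovtunova gave upper bounds for finding such proofs of bounded size or depth. They considered the description logics $\ELb$ and $\ALC$ with linear equations or difference constraints and without role paths. We show that all their bounds are tight for thresholds given in binary, and we extend the results for $\ALC$ to full linear arithmetic over the rationals, which is not convex. Two of our lower bounds are caused by the concrete domain and hold for large classes of calculi. For $\ELb$ with linear equations, minimizing depth is \NP-hard in every extension of their calculus by sound rules with at most two premises. For $\ALC$ with either of their two domains, minimal size is \NExp-hard to approximate within $2^{N^\gamma}$ on ontologies of size $N$, for some $\gamma>0$, and within $N^\gamma$ on ontologies without roles. This holds in every extension of their calculus in which an inference uses at most one valid implication of the domain, even if it introduces new constraints and performs arbitrary description logic reasoning.
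\end{abstract}

\section{Introduction}

Ontologies written in a Description Logic (DL)~\cite{BHLS17} often have consequences that their users did not expect. A proof shows how such a consequence arises, but it is only helpful if it is reasonably small or shallow. Alrabbaa et al.\ developed a framework for studying how hard it is to find such proofs~\cite{Small20,Good21}. For the calculus of the reasoner \textsc{Elk}~\cite{KKS14}, deciding whether a proof of bounded size exists is \NP-complete, and the problem for depth is \PT-complete. For a particular calculus for the DL $\mathcal{ELI}$, the two problems are complete for \NExp{} and \Exp.

Concrete domains (CDs)~\cite{BH91} add numerical constraints to a DL. For instance, the axiom
\[
 \mathsf{Tank}\sqsubseteq[\mathsf{in}-\mathsf{out}-\mathsf{gain}=0]
\]
relates three quantities measured at a tank. In~\cite{Comb23}, the same authors construct proofs that integrate DL and CD steps. They treat $\ELb$ and $\ALC$ with two convex domains, namely $\Dlin$ (linear equations) and $\Ddiff$ (fixed values, lower bounds, and fixed differences). Their concluding theorem~\cite[Theorem~5]{Comb23} places the size problem in \NP{} for $\ELb$ and in \NExp{} for $\ALC$. It places the depth problem in \PT{} for $\ELb[\Ddiff]$, in \NP{} for $\ELb[\Dlin]$, and in \Exp{} for $\ALC$. The theorem has no lower bounds, so it does not say whether linear equations really make the depth problem harder. The authors also ask whether their approach to $\ALC$ extends to non-convex domains, such as one that contains both $\Dlin$ and $\Ddiff$.

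We determine the exact complexity in all these cases and remove the convexity assumption for $\ALC$. A lower bound for one calculus might only reflect a poor choice of rules. Our main concern is therefore to show that the hardness caused by the concrete domain persists when rules are added.

For $\ELb[\Dlin]$, we show that the depth problem is \NP-hard whichever sound rules with at most two premises are added. The reduction adapts the use of exact covers by Arora et al.~\cite{ABSS97}. For $\ALC$, our main result concerns the number of valid CD implications that a proof must use. We show that it is \NExp-hard to distinguish entailments that have a proof of size $s$ in the calculus of~\cite{Comb23} from those that need exponentially more than $s$ such implications. The second case holds even if DL reasoning is free and the implications may contain constraints that do not occur in the ontology. With a polynomial gap, the result already holds for ontologies without roles, where entailment itself is in co\NP.

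Several earlier results are close to this one. The \NExp-hardness proof in~\cite{Small20} depends on the rules for $\mathcal{ELI}$ and on inverse roles. Alekhnovich et al.~\cite{ABMP01} derive hardness of approximating proof length at the level of \NP, for many propositional systems, from label cover. We borrow their idea of making a proof pay a large fixed price for each label it uses. Atserias and M\"uller~\cite{AM20} obtain \NP-hardness with a much larger gap for resolution. In satisfiability modulo theories, diamond formulas are known to need exponentially many theory lemmas over their own atoms~\cite{HHK15,Mon16}, but new atoms can shorten proofs drastically~\cite{Mon16,RKG18}. The central step in our reduction is a family of unsatisfiable constraint systems for which new constraints save nothing.

Proofs of all statements are given in the appendix.

\section{Description Logics with Concrete Domains}

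We follow the notation of~\cite{Comb23}.

\subsection{Description Logics}

Concepts of $\ELb$ are built from concept names, $\top$, and $\bot$ using $C\sqcap D$ and $\exists r.C$, where $r$ is a role name. The DL $\ALC$ also has $\neg C$, and hence $C\sqcup D$ and $\forall r.C$. An \emph{ontology} $\On$ is a finite set of general concept inclusions (GCIs) $C\sqsubseteq D$, with the usual semantics~\cite{BHLS17}. It is \emph{role-free} if it contains no role name. Its \emph{size} is the length of its encoding, with numbers written in binary.

\subsection{Concrete Domains}

A concrete domain $\D$ is a set equipped with predicates, which include the full unary predicate $\top$ and the false nullary predicate $\bot$. A \emph{constraint} is a predicate applied to variables. An \emph{implication}
\begin{equation}\label{eq:imp}
 \alpha_1\land\dots\land\alpha_n\to\beta_1\lor\dots\lor\beta_m \qquad (n,m\ge0)
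\end{equation}
between constraints is \emph{valid} if every assignment satisfies it. It is \emph{guarded} if every variable on its right also occurs on its left. The domain is \emph{convex} if every valid implication with $m\geq1$ stays valid when its right-hand side is reduced to a suitable single $\beta_j$.

We use three domains over $\mathbb{Q}$. Besides $\top(x)$ and $\bot$, the domain $\Ddiff$ has the constraints $x=q$, $x>q$, and $x+q=y$ for $q\in\mathbb{Q}$, and $\Dlin$ has all linear equations. Both are convex~\cite{BBL05,BR22}. The domain $\Dla$ has the constraints $e=0$, $e\neq0$, $e\ge0$, and $e>0$ for all affine expressions $e$, including constant ones. It contains the other two domains and is not convex.

In $\ELb[\D]$ and $\ALC[\D]$, each constraint $\alpha$ yields a concept $[\alpha]$. An interpretation $\I$ treats variables as partial functions from $\Delta^\I$ into $\D$. An element belongs to $[\alpha]^\I$ if all variables of $\alpha$ are defined there and their values satisfy $\alpha$. There are no role paths, so a constraint never compares values at different elements.

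\subsection{Combined Proofs}\label{sec:calculi}

A \emph{proof} of a GCI $\eta$ from $\On$ is a finite acyclic hypergraph whose vertices are labeled by GCIs and whose only sink is labeled by $\eta$. Each vertex is an axiom of $\On$ or the conclusion of exactly one sound inference, possibly without premises. The \emph{size} of a proof is its number of vertices, and its \emph{depth} is the length of a longest path.

In the calculi of~\cite{Comb23}, a CD step from $\gamma_1,\dots,\gamma_n$ to $\delta$ is performed under a \emph{context} $C$: it derives $C\sqsubseteq[\delta]$ from the GCIs $C\sqsubseteq[\gamma_i]$. The steps for $\Dlin$ come from Gaussian elimination, with any variable order and any choice of pivots. Of the steps for $\Ddiff$ we need only
\[
 \frac{x+q=y\quad y+q'=z}{x+(q+q')=z}\qquad
 \frac{x+q=y}{y+(-q)=x}\qquad
 \frac{x+q=y\quad x+q'=y}{\bot}\ (q\ne q').
\]
The calculus for $\ELb[\D]$ combines CD steps with the rules of \textsc{Elk}. All its inferences have at most two premises.

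The calculus for $\ALC[\D]$, which we call $\Rc[\D]$, works with \emph{clauses}. A clause is a set of literals, written $L_1\sqcup\dots\sqcup L_n$, and stands for $\top\sqsubseteq L_1\sqcup\dots\sqcup L_n$. An \emph{atom} is a concept name or a concept $[\alpha]$. A literal is an atom, a negated atom, or a \emph{role literal} $\exists r.D$ or $\forall r.D$ with a concept name $D$. An ontology is first \emph{normalized} into clauses, using fresh names and polynomially many inferences. For atoms $X$ and $n\geq0$, the rules are
\[
 \mathbf{A1}\ \frac{C_1\sqcup X\quad C_2\sqcup\neg X}{C_1\sqcup C_2}
 \qquad
 \mathbf{r1},\mathbf{r2}\ \frac{C\sqcup\exists r.D\quad C_1\sqcup\forall r.D_1\ \ \cdots\ \ C_n\sqcup\forall r.D_n\quad M}{C\sqcup C_1\sqcup\dots\sqcup C_n},
\]
where $M$ is $\neg D_1\sqcup\dots\sqcup\neg D_n$ in $\mathbf{r1}$ and $\neg D\sqcup\neg D_1\sqcup\dots\sqcup\neg D_n$ in $\mathbf{r2}$. The concrete domain contributes the clauses of valid implications $\alpha_1\land\dots\land\alpha_n\to\beta$ over $\bot$ and the constraints of $\On$, with a subset-minimal left-hand side. Each is proved by CD steps under the context $[\alpha_1]\sqcap\dots\sqcap[\alpha_n]$. A last inference leads from a subclause of $\neg A\sqcup B$ to the goal $A\sqsubseteq B$.

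The \emph{size problem} and the \emph{depth problem} receive an ontology $\On$, a goal $A\sqsubseteq B$ entailed by $\On$, and a threshold in binary. Here $A$ is a concept name and $B$ is a concept name or $\bot$. The question is whether the calculus has a proof whose size, or depth, is at most the threshold. All rule instances are available, so we do not impose search strategies such as ordered resolution. Our reductions use the goal $A\sqsubseteq\bot$. Replacing $\bot$ by a fresh name costs at most one more step.

\section{Shallow Proofs for $\ELb[\Dlin]$ Entailments}\label{sec:el}

A proof of depth $d$ with at most two premises per inference uses at most $2^d$ axioms. We construct systems of equations for which Gaussian elimination essentially attains this bound, by refuting a small unsatisfiable subsystem along a balanced tree. The best depth then reveals whether a small unsatisfiable subsystem exists.

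\begin{theorem}\label{thm:el}
Fix $g\in\mathbb{N}$. Given $d\in\mathbb{N}$ and an ontology $\On=\{A\sqsubseteq[\alpha]\mid\alpha\in E\}$, where $E$ is an unsatisfiable set of linear equations, it is \NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(a)] Gaussian elimination under the context $A$ gives a proof of $A\sqsubseteq\bot$ of depth at most $d$.
\item[(b)] Every proof of $A\sqsubseteq\bot$ from $\On$ whose inferences have at most two premises has depth greater than $d+g$.
\end{enumerate}
\end{theorem}

Thus the difference between $\Ddiff$ and $\Dlin$ in~\cite[Theorem~5]{Comb23} cannot be removed unless $\PT=\NP$. The elimination order used in case~(a) is known to the reduction. Hence the choice of pivots is hard even when the variable order is given with the input.

\section{Generating Proofs for $\ALC[\D]$ Without Convexity}\label{sec:alc}

\subsection{Incorporating an Arbitrary Concrete Domain}

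Without convexity, we need implications with several disjuncts. Lutz~\cite[Theorem~2.14]{Lutz02} reduces reasoning in this setting to reasoning without a CD by adding axioms that exclude unrealizable combinations of constraints. We combine his idea with the three rules above. For a normalized ontology $\On$, let $\G(\On)$ consist of the clauses
\[
 \neg[\alpha_1]\sqcup\dots\sqcup\neg[\alpha_n]\sqcup[\beta_1]\sqcup\dots\sqcup[\beta_m]
\]
such that \eqref{eq:imp} is valid and guarded, and all $[\alpha_i]$ and $\neg[\beta_j]$ are literals of clauses in $\On$. Guardedness makes these clauses true in every interpretation, although variables are partial.

\begin{theorem}\label{thm:complete}
Let $\D$ be any concrete domain, $\On$ a normalized $\ALC[\D]$ ontology, and $A\neq B$. Then $\On\models A\sqsubseteq B$ iff $\mathbf{A1}$, $\mathbf{r1}$, and $\mathbf{r2}$ derive a subclause of $\neg A\sqcup B$ from $\On\cup\G(\On)$. If validity of implications in $\D$ is decidable (in exponential time), then the set of derivable clauses is computable (in exponential time).
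\end{theorem}

This covers the admissible domains mentioned in the conclusion of~\cite{Comb23}. The theorem concerns the rules, and we make no claim about the set-of-support strategy used there.

\subsection{Proofs for Linear Arithmetic}

For $\Dla$, the clauses in $\G(\On)$ can be explained in small steps. A \emph{basic step} is a valid guarded implication with at most three constraints on the left and one on the right.

\begin{lemma}\label{lem:arith}
From any unsatisfiable set $\Gamma$ of $n$ constraints of $\Dla$, one can derive $\bot$ in $O(n)$ basic steps, using only constraints of length polynomial in the total length of $\Gamma$.
\end{lemma}

To prove a clause of $\G(\On)$, we use its negation $K=[\alpha_1]\sqcap\dots\sqcap[\alpha_n]\sqcap\neg[\beta_1]\sqcap\dots\sqcap\neg[\beta_m]$ as the context. Let $\overline{\beta}_j$ be the constraint complementary to $\beta_j$. The GCIs $K\sqsubseteq[\alpha_i]$ are tautologies, and by guardedness so are the GCIs $K\sqsubseteq[\overline{\beta}_j]$. Lemma~\ref{lem:arith} yields $K\sqsubseteq[\bot]$, from which one inference gives the clause.

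The calculus $\Rc[\Dla]$ consists of all such derivations that respect the length bound of the lemma, followed by applications of $\mathbf{A1}$, $\mathbf{r1}$, and $\mathbf{r2}$ starting from $\On\cup\G(\On)$. Normalization and the last inference are as in Section~\ref{sec:calculi}.

\begin{example}
Add $[\mathsf{gain}>0]\sqsubseteq\mathsf{Check}$ and $[\mathsf{out}-\mathsf{in}\ge0]\sqsubseteq\mathsf{Check}$ to the axiom from the introduction. The equation implies the disjunction of the two inequalities, but neither of them alone. Under the context $K$, their complements $-\mathsf{gain}\ge0$ and $\mathsf{in}-\mathsf{out}>0$ add up to $\mathsf{in}-\mathsf{out}-\mathsf{gain}>0$, which contradicts the equation. Three applications of $\mathbf{A1}$ then give $\mathsf{Tank}\sqsubseteq\mathsf{Check}$.
\end{example}

\subsection{Proof Depth}

The lower bound for depth follows the scheme used for $\mathcal{ELI}$ in~\cite[Theorem~14]{Good21}: we add a second reason for the goal that only has very deep proofs.

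\begin{theorem}\label{thm:depth}
The depth problem for $\Rc[\D]$ is \Exp-hard, even for ontologies without constraints.
\end{theorem}

\section{Small Proofs for $\ALC[\D]$ Entailments}\label{sec:size}

In this section, $\D$ is $\Dlin$ or $\Ddiff$.

\subsection{Counting Concrete Domain Lemmas}

A \emph{$\D$-lemma} is a GCI $[\alpha_1]\sqcap\dots\sqcap[\alpha_n]\sqsubseteq[\beta_1]\sqcup\dots\sqcup[\beta_m]$ for which \eqref{eq:imp} is valid. Its constraints are arbitrary constraints of $\D$, with no bound on their number, variables, or coefficients. We write $\models_{\mathrm{abs}}$ for entailment when every concept $[\alpha]$ is treated as a concept name, and define
\[
 \lambda(\On)=\min\{\,|\Lambda| \mid \Lambda\text{ is a set of $\D$-lemmas with }\On\cup\Lambda\models_{\mathrm{abs}}A\sqsubseteq\bot\,\}.
\]

A calculus is \emph{elementary} if the conclusion of each inference follows under $\models_{\mathrm{abs}}$ from its premises and at most one $\D$-lemma. The calculus $\Rc[\D]$ is elementary. It stays elementary if we add all inferences that are sound under $\models_{\mathrm{abs}}$, CD steps inside arbitrary clauses, or steps that combine any number of equations. In an elementary calculus, every proof of $A\sqsubseteq\bot$ from $\On$ has size at least $\lambda(\On)$, since we can collect the lemmas used by its inferences.

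\begin{theorem}\label{thm:size}
Let $\D\in\{\Dlin,\Ddiff\}$. There is a $\gamma>0$ such that, given a normalized $\ALC[\D]$ ontology $\On$ of size $N$ with $\On\models A\sqsubseteq\bot$ and a number $s$ in binary, it is \NExp-hard to distinguish the following cases.
\begin{enumerate}
\item[(a)] There is an $\Rc[\D]$-proof of $A\sqsubseteq\bot$ from $\On$ of size at most $s$.
\item[(b)] $\lambda(\On)>2^{N^\gamma}\cdot s$.
\end{enumerate}
For role-free ontologies, the same holds with $N^\gamma$ in place of $2^{N^\gamma}$. Hence, in every elementary calculus that contains $\Rc[\D]$, minimal proof size is \NExp-hard to approximate within these factors.
\end{theorem}

The reduction has two stages. The first produces an $\ALC$ ontology in which $A$ becomes unsatisfiable once enough bit patterns are forbidden. The second uses the concrete domain to forbid all patterns, in such a way that a proof must pay separately for each pattern it relies on.

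\subsection{From Games to Blocking Sets}

A \emph{register ontology} is a normalized $\ALC$ ontology $\On_0$ with a distinguished name $A$ and a finite set of \emph{blocks}. Each block $b$ has $n+1$ distinct concept names, namely a \emph{switch} $S_b$ and a \emph{register} $X_{b,1},\dots,X_{b,n}$. Different blocks may share a register. At an element $d$ of an interpretation, the register holds a bit string $x_b(d)\in\{0,1\}^n$.

A \emph{token} is a pair $\tau=(b,x)$ with $x\in\{0,1\}^n$. An element $d$ \emph{activates} $\tau$ if it belongs to $S_b$ and $x_b(d)=x$. The clause
\[
 K_\tau=\neg S_b\sqcup\bigsqcup_{x_i=1}\neg X_{b,i}\sqcup\bigsqcup_{x_i=0}X_{b,i}
\]
says that no element does so. A set $T$ of tokens is \emph{blocking} if $\On_0\cup\{K_\tau\mid\tau\in T\}\models A\sqsubseteq\bot$. We denote the least size of a blocking set by $\kappa(\On_0)$. Two-prover games show that this number is hard to approximate.

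\begin{lemma}\label{lem:game}
For every $L\in\NExp$ there is a polynomial $\rho$ with $\rho(n)\ge n$ such that the following holds. Given a nonempty word $w$ and $k\ge1$, and writing $m=k\rho(|w|)$, one can construct
\begin{enumerate}
\item[(1)] a register ontology in time polynomial in $|w|+k$, and
\item[(2)] a role-free register ontology with registers of length $m$ in time polynomial in $|w|+2^k$.
\end{enumerate}
For both ontologies $\On_0$, the set of all tokens is blocking. Moreover, $\kappa(\On_0)\le2^{m+1}$ if $w\in L$, and $\kappa(\On_0)\ge2^{m+1+k/2}$ otherwise.

In case~(2), let $N_0$ be the size of $\On_0$, let $T$ be blocking, and let $K'_\tau\subseteq K_\tau$ for all $\tau\in T$. Then $\mathbf{A1}$ derives a subclause of $\neg A$ from $\On_0\cup\{K'_\tau\mid\tau\in T\}$ using $O(2^{3m}N_0)$ clauses.
\end{lemma}

\subsection{From Blocking Sets to Lemmas}\label{sec:transfer}

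Fix a register ontology $\On_0$ with registers of length $n\geq1$, and a padding length $h\ge1$. Let $\ell=n+h$, and let $p$ be a prime with $2\ell\le p\le4\ell$. We identify $\mathbb{F}_p$ with $\{0,\dots,p-1\}$. For $u\in\{0,1\}^\ell$, let $f_u$ be the polynomial over $\mathbb{F}_p$ of degree less than $\ell$ with coefficient vector $u$. As in a Reed--Solomon code, any $\ell$ values of $f_u$ determine $u$.

For each block $b$, \emph{position} $j\in\mathbb{F}_p$, and \emph{symbol} $c\in\mathbb{F}_p$, we use the integer $\nu=1+jp+c$ to define a constraint:
\[
 \alpha_{b,j,c}:\qquad
 \sum_{i=1}^{p-1}\nu^i\,y_{b,i}=1\quad\text{in }\Dlin,
 \qquad\qquad
 y_{b,j}+2^{\nu}=y_{b,(j+1)\bmod p}\quad\text{in }\Ddiff.
\]
Different blocks have disjoint variables. A word $u$ selects the system $F_{b,u}=\{\alpha_{b,j,f_u(j)}\mid j\in\mathbb{F}_p\}$. A set of constraints $\alpha_{b,j,c}$ is \emph{small} if, in each block, it has fewer than $\ell$ elements and at most one element for each position.

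\begin{lemma}\label{lem:support}
\begin{enumerate}
\item[(i)] Each $F_{b,u}$ is minimally unsatisfiable, and $O(p^2)$ CD steps derive $\bot$ from it.
\item[(ii)] Every small set is satisfiable.
\item[(iii)] If two small sets both imply a constraint $\beta$ of $\D$, then so does their intersection.
\end{enumerate}
\end{lemma}

By~(iii), if $\beta$ is implied by some small set, then there is a least small set that implies it. We call this set the \emph{support} $\supp(\beta)$. Thus a new constraint cannot hide which symbols were used to obtain it, as long as there are few of them. The first lemma that brings $\ell$ symbols of one block together already determines $u$. Looking at the first step that depends on many axioms is a familiar device from resolution lower bounds~\cite{BSW01}.

We now extend $\On_0$ to an $\ALC[\D]$ ontology $\On_h$. We add fresh names $Z_1,\dots,Z_h$, which hold a string $z\in\{0,1\}^h$. For each block $b$, we take a Boolean circuit of size polynomial in $\ell$ whose inputs are $z$ and the contents $x$ of the register of $b$. Its output $E_{b,j,c}$ is true iff $f_{xz}(j)=c$. We add a fresh concept name for each gate, the usual clauses defining its value, and the clauses
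\begin{equation}\label{eq:link}
 \neg S_b\sqcup\neg E_{b,j,c}\sqcup[\alpha_{b,j,c}] .
\end{equation}
The construction takes time polynomial in $h$ and the size of $\On_0$.

\begin{lemma}\label{lem:transfer}
There is a polynomial $\pi\ge1$, independent of $\On_0$ and $h$, such that the following hold.
\begin{enumerate}
\item[(a)] For every token $\tau$, some subclause of $K_\tau$ has a proof from $\On_h$ of size at most $2^h\pi(\ell)$, both in $\Rc[\D]$ and in $\Rc[\Dla]$.
\item[(b)] $\lambda(\On_h)\ge2^h\kappa(\On_0)$.
\end{enumerate}
\end{lemma}

To obtain Theorem~\ref{thm:size}, we choose $h$ so large that reasoning within $\On_0$ has negligible cost. We choose $k$ so large that the gap $2^{k/2}$ exceeds the loss $\pi(\ell)$.

\subsection{The Resulting Complexity}

We can now sharpen and extend~\cite[Theorem~5]{Comb23}.

\begin{theorem}\label{thm:main}
For the calculi of Sections~\ref{sec:calculi} and~\ref{sec:alc} and thresholds in binary, the size and depth problems are complete for the following classes.
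\begin{center}\upshape
\begin{tabular}{lll}
\toprule
Logic & Size & Depth\\
\midrule
$\ELb[\Ddiff]$ & \NP & \PT\\
$\ELb[\Dlin]$ & \NP & \NP\\
$\ALC[\Ddiff]$, $\ALC[\Dlin]$, $\ALC[\Dla]$ & \NExp & \Exp\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

The upper bounds for $\Ddiff$ and $\Dlin$ are those of~\cite{Comb23}. The \NP-hardness for size and the \PT-hardness for depth are inherited from $\mathcal{EL}$~\cite{Small20,Good21}. All other bounds are proved here.

\section{Conclusion}

The known upper bounds for finding good combined proofs are optimal, and those for $\ALC$ also hold for full linear arithmetic. Moreover, concrete domains are an independent source of hardness. Linear equations make the depth problem for $\ELb$ \NP-hard. For $\ALC$ with either convex domain, the size problem stays \NExp-hard however much the DL part of the calculus is strengthened.

Our results leave several questions. The gap in Theorem~\ref{thm:el} is additive, and we did not optimize the exponent $\gamma$ in Theorem~\ref{thm:size}. For $\Dla$, we prove hardness only for the calculus $\Rc[\Dla]$. The proof of Lemma~\ref{lem:transfer}(b) uses convexity, so it does not cover elementary calculi that may introduce arbitrary linear inequalities.

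\appendix

\section{Omitted Proofs in Sections~\ref{sec:el} and~\ref{sec:alc}}

\begin{proof}[Proof of Theorem~\ref{thm:el}]
For every constant $c>1$, the following problem is \NP-hard~\cite{BGLR93}; see~\cite{ABSS97} for this formulation. Given a family $\mathcal{S}$ of sets with nonempty union $U$ and a number $1\le K\le|\mathcal{S}|$, distinguish the case that $K$ members of $\mathcal{S}$ partition $U$ from the case that every cover of $U$ needs at least $cK$ members.

We take $c=2^{g+3}$ and $d=\lfloor\log_2K\rfloor+2$. The set $E$ consists of the equations
\begin{align}
 t_{i-1}-t_i+\textstyle\sum_{u\in S}x_u&=0 &&(1\le i\le K,\ S\in\mathcal{S}),\label{eq:slot}\\
 x_u&=0 &&(u\in U),\label{eq:single}\\
 t_K-t_0-\textstyle\sum_{u\in U}x_u&=1.\label{eq:close}
\end{align}
It is unsatisfiable, because \eqref{eq:slot} and \eqref{eq:single} make the left-hand side of \eqref{eq:close} zero.

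Suppose that $S_1,\dots,S_K$ partition $U$. For $i\le K$, let $e_i$ be the equation \eqref{eq:slot} for $i$ and $S_i$, and let $e_{K+1}$ be \eqref{eq:close}. Among these equations, each $t_i$ with $i\ge1$ occurs exactly in $e_i$ and $e_{i+1}$, with opposite signs. Hence adding the sums of two adjacent intervals of equations is an elimination step, which removes the variable $t_i$ between them from this subsystem. In round $j$, we eliminate those $t_i$ for which $2^{j-1}$ is the largest power of two dividing $i$. The steps of one round have disjoint premises. After $\lfloor\log_2K\rfloor+1$ rounds, we obtain the sum of all $e_i$, which is $0=1$. Under the context $A$, the leaves of this derivation are axioms of $\On$. With one more step to $A\sqsubseteq\bot$, the depth is at most $d$.

Now suppose that every cover needs at least $cK$ sets. The equations at the leaves of any proof form an unsatisfiable set $E'$, since a solution would give a one-element model of the leaves in which $A$ is nonempty. Each $x_u$ occurs in an equation of $E'$ other than \eqref{eq:close}. Otherwise, setting $x_u=-1$ and all other variables to $0$ would solve $E'$. Take the set $S$ for each equation \eqref{eq:slot} in $E'$, and some set containing $u$ for each equation \eqref{eq:single} in $E'$. These sets cover $U$, so $|E'|\ge cK$. With at most two premises per inference, the depth is therefore at least $\log_2K+g+3>d+g$.
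\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
The rules are sound, and the clauses of $\G(\On)$ hold in every interpretation. There are exponentially many candidates for $\G(\On)$ and exponentially many clauses over the atoms and role literals of $\On$. Each rule instance needs only polynomially many premises. This gives soundness and the claims about computability.

For completeness, let $\On^*$ be the set of derivable clauses. We consider $A$, $B$ (if it is a name), and all atoms and role literals of $\On$, including the names under role restrictions. A \emph{type} is a set $t$ of literals such that
\begin{itemize}
\item $t$ contains exactly one of $X$ and $\neg X$ for each atom $X$,
\item $t$ intersects every clause of $\On^*$, and
\item the second property is lost if any role literal is removed from $t$.
\end{itemize}
Types have the following property.
\begin{quote}
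$(*)$ Let $M$ be a non-tautological clause without role literals. If no subclause of $M$ is in $\On^*$, then some type is disjoint from $M$.
\end{quote}
To see this, view role literals as propositional variables. They occur only positively, so $\On^*$ is closed under propositional resolution. Resolution derives a subclause of every non-tautological clause that is implied. Hence some truth assignment satisfies $\On^*$ and falsifies $M$. From its true literals we obtain a type by removing role literals as long as possible.

Assume that $\On^*$ contains no subclause of $\neg A\sqcup B$. By $(*)$, some type is disjoint from this clause. We define an interpretation $\I$ whose elements are the types. A concept name holds at $t$ iff it belongs to $t$, and $(t,t')\in r^\I$ iff $D\in t'$ for all $\forall r.D\in t$.

To interpret the variables at $t$, let $P$ contain all $\alpha$ such that $[\alpha]$ belongs to $t$ and to a clause of $\On$. Let $Q$ contain all $\beta$ such that $\neg[\beta]$ belongs to $t$ and to a clause of $\On$, and all variables of $\beta$ occur in $P$. The clause of the guarded implication $\bigwedge P\to\bigvee Q$ is disjoint from $t$. It is thus not in $\G(\On)$, and the implication is not valid. We give the variables of $P$ the values of a counterexample and leave all other variables undefined at $t$.

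We claim that every literal of $t$ that belongs to a clause of $\On$ holds at $t$. By construction, this is true for all literals except those of the form $\exists r.D$. Let $\exists r.D\in t$, and let $\forall r.D_1,\dots,\forall r.D_n$ be all value restrictions on $r$ in $t$. Suppose that no type contains $D,D_1,\dots,D_n$. By $(*)$, $\On^*$ contains a subclause $M$ of $\neg D\sqcup\neg D_1\sqcup\dots\sqcup\neg D_n$. By the third property of types, for each role literal $L\in t$ there is a clause $C_L\sqcup L\in\On^*$ with $C_L\cap t=\emptyset$. We take $M$, the clause for $\exists r.D$, and the clauses for those $\forall r.D_i$ with $\neg D_i\in M$. Rule $\mathbf{r2}$ applies to them if $\neg D\in M$, and rule $\mathbf{r1}$ applies otherwise. The conclusion is in $\On^*$ and is disjoint from $t$, which is a contradiction.

Every type intersects every clause of $\On$, so $\I$ is a model of $\On$. The type that is disjoint from $\neg A\sqcup B$ shows that $\I\not\models A\sqsubseteq B$.
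\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arith}]
We may assume $\bot\notin\Gamma$. Let $\Gamma_0$ consist of the constraints in $\Gamma$ with relation $=$, $\geq$, or $>$. If $\Gamma_0$ is unsatisfiable, Motzkin's transposition theorem gives a linear combination of $\Gamma_0$, with nonnegative multipliers for the inequalities, that is a false constraint without variables.

Otherwise, the solutions of $\Gamma_0$ form a nonempty convex set. This set is covered by the finitely many affine subspaces $e=0$ for which $e\neq0$ is in $\Gamma$, so it is contained in one of them (cf.~\cite{LM92}). The same subspace contains its closure, which is defined by $\Gamma_0$ with $>$ replaced by $\ge$. By the affine form of Farkas' lemma, there are constants $c,c'\ge0$ such that $e-c\ge0$ and $-e-c'\ge0$ are linear combinations of this weakened system. These two constraints and $e\ne0$ give $\bot$ in one basic step.

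In both cases, the multipliers solve a linear system of polynomial size and can thus be chosen of polynomial length; see~\cite[Chapters~7 and~10]{Sch86}. We derive each combination from $0\ge0$ by adding one constraint at a time, and each addition is a basic step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Deciding $\On_1\models A_1\sqsubseteq\bot$ for a normalized $\ALC$ ontology $\On_1$ is \Exp-hard~\cite{BHLS17}. Let $n_1$ be the number of literals over $A_1$ and the atoms and role literals of $\On_1$. We set $d=2^{n_1}+2$ and $n=n_1+2$.

Using fresh names $A,G,C_1,\dots,C_n$ and a fresh role $r$, we add the GCIs
\[
 A\sqsubseteq A_1,\qquad A\sqsubseteq G\sqcap\neg C_1\sqcap\dots\sqcap\neg C_n,\qquad
 G\sqsubseteq\exists r.G,\qquad G\sqcap C_1\sqcap\dots\sqcap C_n\sqsubseteq\bot.
\]
We also add the standard GCIs stating that the binary counter $C_1,\dots,C_n$ increases by one along $r$. Let $\On$ be the normalized result. Because of the counter, $\On\models A\sqsubseteq\bot$.

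If $\On_1\models A_1\sqsubseteq\bot$, then Theorem~\ref{thm:complete} gives a derivation of a subclause of $\neg A_1$ with at most $2^{n_1}$ clauses. At most two more steps prove the goal, so there is a proof of depth at most $d$.

Otherwise, we take $2^n$ disjoint copies of a model of $\On_1$ that has an element in $A_1$. Let $v_0,\dots,v_{2^n-1}$ be the copies of this element. We let $A$ hold only at $v_0$, let $G$ hold exactly at the $v_i$, give $v_i$ the counter value $i$, and let $r$ connect $v_i$ to $v_{i+1}$. Names introduced by normalization are interpreted as the concepts they abbreviate. Then all clauses of $\On$ hold at all elements except $v_{2^n-1}$.

For each rule, the conclusion holds at an element whenever the premises hold there and at its role successors. By induction, the conclusion of a proof of depth $j$ holds at $v$ whenever $\On$ holds at all elements reachable from $v$ in at most $j$ steps. The goal fails at $v_0$, so every proof has depth at least $2^n-1>d$.
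\end{proof}

\section{Omitted Proofs in Section~\ref{sec:size}}

We use the usual translation of decision trees into resolution. Fix a partial truth assignment $\sigma$ and a decision tree that queries atoms not assigned by $\sigma$. Suppose that, at each leaf, $\sigma$ and the answers on the path falsify a clause of a given set. Then $\mathbf{A1}$ derives from this set a clause falsified by $\sigma$, using at most one clause per node. Indeed, working upwards, we resolve the clauses of the two children if both contain the queried atom, and otherwise we keep one that does not.

When the inputs of a circuit are assigned and its gates are queried in topological order, every wrong answer falsifies a gate clause at once. Evaluating a circuit therefore adds two nodes per gate.

\subsection{Games and Blocking Sets}

We use the following form of the two-prover characterization of \NExp.

\begin{fact}[\cite{BFL91,ALMSS98,Raz98}]
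For every $L\in\NExp$ there are a constant $e_0$ and a polynomial $\rho(n)\ge n$ with the following property. For a nonempty word $w$ and $k\ge1$, let $m=k\rho(|w|)$ and $\Sigma=\{0,1\}^{e_0k}$. In time polynomial in $|w|+k$, one can construct circuits for two functions $Q_1,Q_2$ from $\{0,1\}^m$ to bit strings (the questions) and for a relation $\mathit{acc}\subseteq\{0,1\}^m\times\Sigma\times\Sigma$ such that:
\begin{itemize}
\item for every $x\in\{0,1\}^m$ there are $a_1,a_2\in\Sigma$ with $\mathit{acc}(x,a_1,a_2)$;
\item the maximum of $\Pr_x[\mathit{acc}(x,g_1(Q_1(x)),g_2(Q_2(x)))]$, over all functions $g_1,g_2$ from questions to $\Sigma$, is $1$ if $w\in L$ and at most $2^{-k}$ otherwise.
\end{itemize}
\end{fact}

This is the clause-versus-variable game obtained from $\NExp=\mathrm{PCP}(\mathrm{poly},O(1))$ (see~\cite[Chapter~11]{AB09}), repeated $O(k)$ times in parallel. The first property holds because each single clause is satisfiable.

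\begin{proof}[Proof of Lemma~\ref{lem:game}]
We first pass to a minimization problem, as is standard for label cover~\cite{ABSS97,Kor01}. A triple $(x_0,x_1,x_2)$ of strings in $\{0,1\}^m$ is \emph{linked} if $Q_i(x_i)=Q_i(x_0)$ for $i=1,2$. A set $T\subseteq\{1,2\}\times\{0,1\}^m\times\Sigma$ \emph{covers} this triple if it contains $(1,x_1,a_1)$ and $(2,x_2,a_2)$ with $\mathit{acc}(x_0,a_1,a_2)$. It is a \emph{cover} if it covers all linked triples. By the first property in the Fact, the full set is a cover.

If $w\in L$, perfect strategies $g_1,g_2$ give the cover $\{(i,x,g_i(Q_i(x)))\mid i\in\{1,2\},\ x\in\{0,1\}^m\}$, which has size $2^{m+1}$.

Let $w\notin L$, let $T$ be a cover, and write $T_i(x)=\{a\mid(i,x,a)\in T\}$. For each question $y$ in the range of $Q_i$, let $W_i(y)$ be a smallest set among the $T_i(x)$ with $Q_i(x)=y$. For every $x$, the product $W_1(Q_1(x))\times W_2(Q_2(x))$ contains a pair accepted for $x$, because $x$ and the two chosen strings form a linked triple. The numbers $n_i(x)=|W_i(Q_i(x))|$ satisfy $n_i(x)\le|T_i(x)|$, and hence $\mathbb{E}_x[n_1+n_2]\le|T|/2^m$. Choose each $g_i(y)$ independently and uniformly from $W_i(y)$. The soundness of the game and Jensen's inequality give
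\[
 2^{-k}\ \ge\ \mathbb{E}_x\Big[\frac1{n_1n_2}\Big]\ \ge\ \mathbb{E}_x\Big[\frac4{(n_1+n_2)^2}\Big]\ \ge\ \Big(\frac{2^{m+1}}{|T|}\Big)^2 .
\]
Thus $|T|\ge2^{m+1+k/2}$.

It remains to construct register ontologies whose blocking sets are exactly the covers. Both use three tuples $\vec X_0,\vec X_1,\vec X_2$ of $m$ names each, which hold $x_0,x_1,x_2$. Both contain the gate clauses of a circuit whose output $\mathsf{Link}$ says that this triple is linked, and the GCI $A\sqsubseteq\mathsf{Link}$.

\smallskip\noindent
\emph{Construction (1).} Let $e=e_0k$. Names $Y_1,\dots,Y_{2e}$ hold the concatenation $a_1a_2$ of two answers, and a circuit with output $\mathsf{Acc}$ evaluates $\mathit{acc}(x_0,a_1,a_2)$. There are two blocks $i=1,2$. The register of block $i$ consists of the names that hold $x_i$ and $a_i$, so the tokens are the triples $(i,x,a)$. We put $L_0=A$, take fresh names $L_1,\dots,L_{2e}$, and add
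\begin{gather*}
 L_{j-1}\sqsubseteq\exists r.(L_j\sqcap Y_j)\sqcap\exists r.(L_j\sqcap\neg Y_j),\\
 L_{j-1}\sqcap V\sqsubseteq\forall r.V,\qquad L_{j-1}\sqcap\neg V\sqsubseteq\forall r.\neg V,\\
 L_{2e}\sqcap\mathsf{Acc}\sqsubseteq S_1\sqcup S_2,
\end{gather*}
for $1\le j\le2e$ and all names $V$ among $\vec X_0,\vec X_1,\vec X_2,Y_1,\dots,Y_{j-1}$. Normalization is a conservative extension and does not change the blocking sets.

In a model, an element of $A$ holds a linked triple. For every pair $(a_1,a_2)$, it has a descendant in $L_{2e}$ that holds this triple and this pair. If $T$ is a cover, the descendant for a covering pair activates a token of $T$. Hence covers are blocking.

Conversely, suppose that $T$ does not cover the linked triple $(x_0,x_1,x_2)$. We take the binary tree of all strings of length at most $2e$, with $r$ as the child relation and $L_j$ as level $j$. Every node holds the triple, $Y_j$ holds at the strings whose $j$th bit is $1$, and the gates have their correct values. The switch $S_i$ holds exactly at the leaves $a_1a_2$ with $(i,x_i,a_i)\notin T$. The last GCI holds because the triple is not covered. We obtain a model in which $A$ is nonempty and no token of $T$ is activated, so $T$ is not blocking.

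\smallskip\noindent
\emph{Construction (2).} There is one block $(i,a)$ for each $i\in\{1,2\}$ and $a\in\Sigma$, and its register is $\vec X_i$. The tokens again correspond to the triples $(i,x,a)$. For all $a_1,a_2\in\Sigma$, we add a circuit whose output $\mathsf{Acc}_{a_1,a_2}$ evaluates $\mathit{acc}(x_0,a_1,a_2)$, together with the clause
\begin{equation}\label{eq:pair}
 \neg A\sqcup\neg\mathsf{Acc}_{a_1,a_2}\sqcup S_{1,a_1}\sqcup S_{2,a_2}.
\end{equation}
Suppose that $T$ does not cover the linked triple $(x_0,x_1,x_2)$. We take a single element in $A$ that holds this triple and satisfies $S_{i,a}$ iff $(i,x_i,a)\notin T$. With the correct gate values, it shows that $T$ is not blocking.

If $T$ is a cover, we set $A$ to true and build a decision tree. It queries the $3m$ names for the triple and then all gates. If the triple is not linked, $\neg A\sqcup\mathsf{Link}$ is falsified. Otherwise, the tree chooses a covering pair $(a_1,a_2)$ and queries $S_{1,a_1}$ and $S_{2,a_2}$. A positive answer falsifies $K_\tau$, and hence $K'_\tau$, for some $\tau\in T$. Two negative answers falsify \eqref{eq:pair}. The tree has $O(2^{3m}N_0)$ nodes. This shows that $T$ is blocking and also proves the last claim of the lemma.
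\end{proof}

\subsection{Supports and Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
Within a block, the numbers $\nu$ are distinct and positive.

\smallskip\noindent
\emph{The case of $\Dlin$.} A solution of $F_{b,u}$ would make $-1+\sum_{i=1}^{p-1}y_{b,i}X^i$ a nonzero rational polynomial of degree less than $p$ with $p$ roots. So $F_{b,u}$ is unsatisfiable, and Gaussian elimination detects this in $O(p^2)$ steps. By the Vandermonde determinant, any $p-1$ left-hand sides from one block are linearly independent. Blocks have disjoint variables. Hence every set with at most $p-1$ equations per block has linearly independent left-hand sides, and in particular it is satisfiable. This proves (i) and (ii).

For (iii), let $U$ and $U'$ be small sets that imply $\beta$. By (ii), $\beta$ is not $\bot$, and the case $\beta=\top(x)$ is trivial. So $\beta$ is an equation. Since $U$ and $U'$ are satisfiable, $\beta$ is a linear combination of $U$ and also of $U'$. The set $U\cup U'$ has at most $2\ell-2\le p-1$ equations per block. By linear independence, the two combinations coincide, so they only use $U\cap U'$.

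\smallskip\noindent
\emph{The case of $\Ddiff$.} We view $\alpha_{b,j,c}$ as an edge of weight $2^\nu$ from $y_{b,j}$ to $y_{b,(j+1)\bmod p}$. Then $F_{b,u}$ is a directed cycle. Adding its first $p-1$ edges gives $y_{b,0}+q=y_{b,p-1}$ with $q>0$. Reversing its last edge gives $y_{b,0}+q'=y_{b,p-1}$ with $q'<0$, and $\bot$ follows. Proper subsets of $F_{b,u}$ and small sets are disjoint unions of directed paths, and hence satisfiable. This proves (i) and (ii).

For (iii), we may assume that $\beta$ is not true under all assignments. In a solution of a small set $U$, each connected component can be shifted by an arbitrary amount, where unused variables count as components. Thus $U$ implies no constraint $x=q$ or $x>q$. It implies $x+q=y$ with $x\ne y$ iff it contains a path from $x$ to $y$ of weight $q$ or a path from $y$ to $x$ of weight $-q$. The block of $x$ and the binary expansion of $|q|$ determine the edges of this path. So every small set that implies $\beta$ contains the same path.
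\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
(a) Let $\tau=(b,x)$. For each $z\in\{0,1\}^h$, we prove the clause $\bigsqcup_{\alpha\in F_{b,xz}}\neg[\alpha]$ with $O(p^2)$ vertices. This is possible by Lemma~\ref{lem:support}(i) in $\Rc[\D]$, and by Lemma~\ref{lem:arith} in $\Rc[\Dla]$.

Let $\sigma$ make $S_b$ true and give the register of $b$ the value $x$. A decision tree queries $Z_1,\dots,Z_h$, obtaining some $z$. It then queries the gates of the circuit that was added for $b$, and finally the $p$ atoms $[\alpha]$ with $\alpha\in F_{b,xz}$. If one of these atoms is false, a clause \eqref{eq:link} is falsified. If all are true, the clause just proved is falsified. The size of the tree is $2^h$ times a fixed polynomial in $\ell$. We obtain a clause falsified by $\sigma$, which is a subclause of $K_\tau$.

\smallskip
(b) Let $\Lambda$ be a set of $\D$-lemmas with $\On_h\cup\Lambda\models_{\mathrm{abs}}A\sqsubseteq\bot$. If all constraints $\alpha_1,\dots,\alpha_t$ on the left of a lemma $\psi\in\Lambda$ have a support, we set
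\[
 U(\psi)=\supp(\alpha_1)\cup\dots\cup\supp(\alpha_t),
\]
and we write $U_b(\psi)$ for the part of $U(\psi)$ in block $b$. We say that $\psi$ \emph{points to} $(b,u)$ if $|U_b(\psi)|\ge\ell$ and $U_b(\psi)\subseteq F_{b,u}$. For each lemma that points to some pair, we fix one such pair and call it the \emph{mark} of the lemma. For $z\in\{0,1\}^h$, let
\[
 T_z=\{(b,x)\mid (b,xz)\text{ is the mark of a lemma in }\Lambda\}.
\]
Then $\sum_z|T_z|\le|\Lambda|$, so it suffices to show that every $T_z$ is blocking.

Suppose that $T_z$ is not blocking. Then $\On_0$ has a model $\I$ with $A^\I\ne\emptyset$ in which no token of $T_z$ is activated. We extend $\I$ to the new names, treating every $[\beta]$ as a concept name. The names $Z_i$ hold $z$ at every element, and the new gates have their correct values. For an element $d$, we let
\[
 F_d=\bigcup_{b\,:\,d\in S_b^\I}F_{b,\,x_b(d)z},
\]
and for every constraint $\beta$ of $\D$ we define
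\[
 d\in[\beta]^\I\quad\text{iff}\quad\beta\text{ has a support and }\supp(\beta)\subseteq F_d .
\]
Singletons are small because $\ell\ge2$. Hence $d\in[\alpha]^\I$ for all $\alpha\in F_d$, and the clauses \eqref{eq:link} hold. Thus $\I$ satisfies $\On_h$ in the abstract semantics.

We show that $\I$ also satisfies every $\psi\in\Lambda$. Let $d$ belong to the left-hand side of $\psi$. Then $U(\psi)$ is defined and contained in $F_d$. In particular, it has at most one constraint for each block and position.

Assume that $U(\psi)$ is not small. Then $|U_b(\psi)|\ge\ell$ for some block $b$, and $\psi$ points to $(b,x_b(d)z)$. So $\psi$ has a mark $(b',u)$. The set $U_{b'}(\psi)$ is a nonempty subset of $F_d$, which implies $d\in S_{b'}^\I$. Its at least $\ell$ elements lie in both $F_{b',u}$ and $F_{b',x_{b'}(d)z}$. The two polynomials therefore agree at $\ell$ positions, so $u=x_{b'}(d)z$. But then $d$ activates the token $(b',x_{b'}(d))\in T_z$, contrary to the choice of $\I$.

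Hence $U(\psi)$ is small, and it is satisfiable by Lemma~\ref{lem:support}(ii). It implies every constraint on the left of $\psi$, and therefore the disjunction on the right, which cannot be empty. By convexity, it implies one disjunct $\beta$. Then $\beta$ has a support, and $\supp(\beta)\subseteq U(\psi)\subseteq F_d$. So $d\in[\beta]^\I$.

We have found an abstract model of $\On_h\cup\Lambda$ in which $A$ is nonempty. This contradicts the choice of $\Lambda$.
\end{proof}

\subsection{The Complexity Results}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Fix a \NExp-complete language $L$. It suffices to treat sufficiently long words $w$. For parameters $k$ and $h$ chosen below, we take $\On_0$ and $m$ from Lemma~\ref{lem:game} and output
\[
 \On=\On_h\qquad\text{and}\qquad s=2^{m+h+2}\,\pi(\ell).
\]
The set of all tokens is blocking, and $\On$ entails every $K_\tau$ by Lemma~\ref{lem:transfer}(a). Hence $\On\models A\sqsubseteq\bot$. The choice of $h$ will ensure the following.
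\begin{quote}
$(\dagger)$ If $T$ is blocking and $K'_\tau\subseteq K_\tau$ for all $\tau\in T$, then a subclause of $\neg A$ can be derived from $\On_0\cup\{K'_\tau\mid\tau\in T\}$ using at most $2^h$ clauses.
\end{quote}
If $w\in L$, there is a blocking set with at most $2^{m+1}$ tokens. Lemma~\ref{lem:transfer}(a) and $(\dagger)$ then give a proof of size at most $2^{m+1}\cdot2^h\pi(\ell)+2^h+1\le s$. If $w\notin L$, Lemma~\ref{lem:transfer}(b) gives
\[
 \lambda(\On)\ \ge\ 2^{h+m+1+k/2}\ =\ \frac{2^{k/2-1}}{\pi(\ell)}\cdot s .
\]

\emph{With roles.} We use construction~(1) with $k=|w|$, and we let $h$ be the number of literals over the atoms and role literals of $\On_0$. There are only $2^h$ clauses over these literals, so $(\dagger)$ follows from Theorem~\ref{thm:complete}. The reduction runs in polynomial time, and $\ell$ and $N$ are polynomial in $|w|$. For long $w$, the factor in front of $s$ exceeds $2^{|w|/3}$, which is at least $2^{N^\gamma}$ for a suitable $\gamma>0$.

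\emph{Without roles.} We use construction~(2) with $k=\lceil c\log_2|w|\rceil$ and $h=4m$, where $c=2\deg(\pi)\deg(\rho)+4$. The reduction again runs in polynomial time. Since $N_0$ is polynomial in $|w|$ and $m\ge|w|$, the bound $O(2^{3m}N_0)$ of Lemma~\ref{lem:game} is at most $2^h$ for long $w$. This gives $(\dagger)$. Now $\ell=5k\rho(|w|)$, so
\[
 \pi(\ell)\le|w|^{\deg(\pi)\deg(\rho)+o(1)},\qquad\text{whereas}\qquad 2^{k/2}\ge|w|^{\deg(\pi)\deg(\rho)+2}.
\]
Here it matters that $\pi(\ell)$ does not grow with the number of blocks. For long $w$, the factor in front of $s$ exceeds $|w|$, which is at least $N^\gamma$ for a suitable $\gamma>0$.

We take the smaller of the two constants $\gamma$. In an elementary calculus that contains $\Rc[\D]$, the minimal proof size is at most $s$ in case~(a) and at least $\lambda(\On)$ in case~(b). This proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
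The upper bounds for $\Ddiff$ and $\Dlin$ are~\cite[Theorem~5]{Comb23}. The calculus $\Rc[\Dla]$ is complete by Theorem~\ref{thm:complete} and Lemma~\ref{lem:arith}. Each of its inferences has polynomial length and can be recognized in exponential time. So all inferences can be listed in exponential time. For size, we guess a set of inferences and check that it forms a small enough proof. For depth, we compute the GCIs that have a proof of depth at most $j$, for $j=0,1,\dots$, until this set is stable. These are the generic upper bounds of~\cite{Small20,Good21}.

The rules of \textsc{Elk} for $\mathcal{EL}$ already give \NP-hardness for size~\cite[Theorem~11]{Small20} and \PT-hardness for depth~\cite[Theorem~14]{Good21}. The other lower bounds for depth are Theorems~\ref{thm:el} and~\ref{thm:depth}. Theorem~\ref{thm:size} gives the lower bounds for size in $\ALC[\Ddiff]$ and $\ALC[\Dlin]$.

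For size in $\ALC[\Dla]$, we use the instances constructed for $\Dlin$. If $w\in L$, there is an $\Rc[\Dla]$-proof of size at most $s$, because Lemma~\ref{lem:transfer}(a) also applies to this calculus. Conversely, let $\Lambda$ be the set of clauses from $\G(\On)$ that occur in a given $\Rc[\Dla]$-proof. They contain only constraints of $\On$, so they are $\Dlin$-lemmas written as clauses. The goal is derived from $\On\cup\Lambda$ by rules that are sound under $\models_{\mathrm{abs}}$. Hence the proof has size at least $\lambda(\On)$, which exceeds $s$ if $w\notin L$.
\end{proof}

\end{document}
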